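# The complexity of derivative free optimization with linearly separable sublevel sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto, Yadlowsky and Duchi minimize a function by repeatedly classifying its sublevel sets. With linear classifiers in dimension $d$, each halving of the remaining volume takes them a constant number of rounds of $\tilde O(d^{3/2})$ evaluations. We determine, up to logarithmic factors, how far this can be improved for functions whose sublevel sets are linearly separable.

The number of rounds cannot be reduced by any polynomial batch size. A method that encloses the sublevel sets, as selective classification does, needs $\tilde\Omega(d)$ comparisons per halving, and one that approximately samples from them needs $\Omega(\sqrt d)$. Optimization itself is cheaper: on every convex body, polylogarithmically many comparisons per halving suffice on average. Accuracy $\epsilon$ thus costs $\tilde\Theta(d\log(1/\epsilon))$ rounds, even with batches of size one.

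## 1 Introduction

Suppose that we wish to minimize an unknown function $f$ over a known convex body $K\subset\mathbb R^d$, and that a linear classifier can represent each sublevel set of $f$. The separating hyperplane may rotate as the level changes. Examples include increasing transformations of linear functions, ratios of affine functions, and betweenness preferences over lotteries [2]. We may evaluate $f$ at $n$ points in each of $T$ rounds.

This is the basic instance of the classification approach of Hashimoto, Yadlowsky and Duchi [1]. Their guarantee for linear classifiers reaches the best $\delta$-fraction of $K$ with $T=O(\log(1/\delta))$ and $n=\tilde O(d^{3/2})$. It is stated for linear $f$, but the argument uses only the shape of the sublevel sets. They leave open how to work with batches smaller than the dimension. We ask how small $T$ and $n$ can be.

### 1.1 Problem statement and approach

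Throughout, $d\ge2$, and $C,c_0$ denote positive numerical constants that may change between occurrences.

**Definition 1.** A function $f:K\to\mathbb R$ is *linearly separable* if every interior point $z$ has a nonconstant affine function $a_z$, called a *cut at $z$*, such that for all $y\in K$,
$$a_z(y)>0\Rightarrow f(y)<f(z),\qquad a_z(y)<0\Rightarrow f(y)>f(z).$$

In particular $a_z(z)=0$. A *comparison* asks whether $f(x)<f(x')$ for two points of $K$. A point $x$ is *$\delta$-optimal* if $\operatorname{vol}\{f<f(x)\}\le\delta\operatorname{vol}K$.

Call $f$ *normalized* if it is Lipschitz with constant $1/\operatorname{diam}K$. For normalized $f$ and $\delta<\epsilon^d$, a $\delta$-optimal point has $f(x)-\min f\le\epsilon$. To see this, shrink $K$ by the factor $\epsilon$ about a minimizer.

Our approach uses the fact that cuts do not cross inside $K$. If $f(z')\le f(z)$, then $a_z\ge0$ on $K\cap\{a_{z'}\ge0\}$. Lagrange duality gives $\mu>0$ with
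$$a_z-\mu a_{z'}\ge0\quad\text{on }K.\tag{1}$$
Nonnegative affine functions on a convex body turn out to be learnable from few measurements, much as sparse vectors are.

Algorithm 1 exploits this by recursion on a barrier $F$ for $K$. A *region* $Y$ is a nonempty compact convex subset of the interior of $K$. Its *center* is the minimizer of $F$ on $Y$, and its *thickness* is $\max_YF-\min_YF$.

> **Algorithm 1: Search$(Y)$**, which returns $z$ with $f(z)\le f(y)$ for all $y\in Y$.
> 1. Let $c$ and $\tau$ be the center and thickness of $Y$. If $\tau$ is small, take one random descent step from $c$ and return the result.
> 2. Set $Y_1=\{y\in Y:F(y)\le F(c)+\tau/2\}$.
> 3. Set $z_1=\text{Search}(Y_1^+)$, where $Y_1^+$ is a slight enlargement of $Y_1$.
> 4. Starting from $z_1$, find a point $z_2$ and a compact convex $Y_2\subset Y\setminus Y_1$ such that $f(z_2)\le f$ on $Y\setminus Y_2$.
> 5. Return $z_2$ if $Y_2$ is empty. Otherwise return the better of $z_2$ and $\text{Search}(Y_2)$.

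### 1.2 Related work

Cutting-plane methods minimize convex functions with $\tilde O(d^2)$ values [3], or with $\tilde O(d^2)$ comparisons under smoothness assumptions [4, 5]; see also [6]. The same approach handles linearly separable functions with $\tilde O(d)$ comparisons per halving. This is the best earlier bound we know for our class.

For convex functions, nearly $d^2$ values are necessary [7, 8]. The same is true of sign queries to the normals of general separating hyperplanes [9]. Inference from comparisons is effective for linear objectives [10, 11], but it relies on all level sets sharing one normal.

Fournier and Teytaud [12] limit the parallel speedup of comparison-based methods by counting outcomes. Our bound on rounds also covers exact values. It reveals one hidden parameter per round, an idea used by Nemirovski [13] and in parallel lower bounds for LeadingOnes [14].

The upper bound uses the universal barrier [15, 16] and three theorems on log-concave measures, due to E. Milman [17], Bizeul and Klartag [18], and Klartag and Lehec [19]. Refining an estimate by thresholding and by fresh random measurements comes from compressed sensing [20, 21]. We reuse measurements through the description-length argument of adaptive data analysis [22].

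### 1.3 Contributions

We prove a lower bound on rounds for all algorithms, two lower bounds on comparisons for methods that follow the sublevel sets, and an upper bound that matches the first of these. For small $\delta$, the costs are as follows.

| Method | Comparisons per halving of volume |
|---|---|
| Selective classification [1] | $\tilde O(d^{3/2})$ |
| Best method that encloses the sublevel sets | $\tilde\Theta(d)$ |
| Any method that approximately samples them | $\Omega(\sqrt d)$ |
| Best method overall | $\tilde\Theta(1)$ |

The last line improves on [1] by a factor $d^{3/2}$ and on cutting planes by a factor $d$, up to logarithms.

## 2 Limits of cutting planes via classification

### 2.1 Large batches do not save rounds

**Theorem 1.** *Let $n\ge1$ and $\epsilon\le(2nd)^{-C}$. There are a convex body $K\subset\mathbb R^d$ and a distribution over normalized linearly separable functions with the following property. Any randomized algorithm that makes $n$ exact evaluations in each of*
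$$T\le c_0\,\frac{d\log(1/\epsilon)}{\log\big(nd\log(1/\epsilon)\big)}$$
*rounds returns a point with $f(x)-\min f>\epsilon$ with probability at least $3/4$.*

The body is a product of discs. As the level falls, the cut successively reveals one more digit of the optimal angle in one disc. The proof is in Section A.2.

### 2.2 Following the sublevel sets needs large batches

**Theorem 2.** *Let $K$ be a simplex, $d\ge C$ and $\delta\le e^{-d}$. Consider a randomized algorithm that makes at most $Q$ comparisons and outputs a list of at most $e^{c_0d}$ items. Suppose that for every linearly separable $f$, the stated event has probability at least $1/2$.*

*(a) Every sublevel set $S$ with $\operatorname{vol}S\ge\delta\operatorname{vol}K$ lies in a listed set of volume at most $4\operatorname{vol}S$. Then $Q\ge c_0\,(d/\log d)\log(1/\delta)$.*

*(b) For every such $S$, a listed distribution is within total variation distance $3/4$ of the uniform distribution on $S$. Then $Q\ge c_0\sqrt d\,\log(1/\delta)$.*

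Section A.3 gives the proof and shows that $O(d\log d\,\log(1/\delta))$ comparisons achieve (a).

Part (a) applies to the algorithm of [1] with any classifier that never downweights a point at or below the threshold. After each round, list the set $R$ of points never downweighted so far. The sampling density is constant on $R$.

Now fix $S=\{f\le\alpha\}$ and consider the first sample whose median is at most $\alpha$. At that time $S\subset R$. With high probability $S$ also has sampling probability at least $1/4$, so $\operatorname{vol}R\le4\operatorname{vol}S$. The algorithm uses only the order of the observed values, so reaching volume $\delta$ in $T=O(\log(1/\delta))$ rounds forces $n=\tilde\Omega(d)$. Part (b) allows classifiers that err on both sides.

## 3 Optimization without following the sublevel sets

**Theorem 3.** *Let $K\subset\mathbb R^d$ be any convex body, $\delta\in(0,1)$ and $m=d+\log(1/\delta)$. A randomized algorithm making at most $Cm\log^Cm$ comparisons returns a $\delta$-optimal point of any linearly separable $f$ with probability at least $1-1/m$.*

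Combining Theorems 1 and 3 gives the minimax rate.

**Corollary 1.** *Let $n\le d^{O(1)}$ and $\epsilon\le(2nd)^{-C}$. In the worst case over convex bodies, minimizing normalized linearly separable functions to accuracy $\epsilon$ takes $d\log(1/\epsilon)$ rounds, up to powers of $\log(d\log(1/\epsilon))$.*

We outline the proof of Theorem 3 here and give it in Sections A.4–A.7. The region $\{F\le\min F+Cm\}$ contains a $\delta$-optimal point. It is therefore enough to perform step 4 of Algorithm 1 with $\tilde O(t)$ comparisons, where $t=\tau+1$ may be far smaller than $d$.

Suppose we know the normal of the cut $a$ at $z_1$ up to error $\rho$. Then $\tilde O(t)$ comparisons give $a$ on $Y$ up to error about $\rho\sqrt t$. This leaves a thin slab of $Y_1$ undecided.

At any point $y$ of the slab, a sketch of the normal does one of two things. Either it halves $\rho$, or it gives a step from $y$ that increases $a$ by much more than the width of the slab. The first outcome occurs only logarithmically often. In the second, (1) shows that the cut at the new point differs from $a$ by a nonnegative function that is large at $y$. We can learn that function cheaply, and an inner recursion then removes the whole slab.

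## 4 Discussion

For linearly separable objectives, the number of rounds in [1] is optimal up to logarithms. The large batches are a cost of learning sublevel sets, and an optimizer can avoid that cost.

These results concern queries only. We do not give an efficient implementation, and our logarithmic factors are large. The lower bounds use rotating cuts and do not apply to objectives known to be linear. We leave open whether $\sqrt d$ is sharp in Theorem 2(b), and whether the additive $d$ in Theorem 3 is needed.

## A Supplementary materials

### A.1 Results from convex geometry

Let $G$ be a standard Gaussian vector. *Isotropic* means mean zero and identity covariance. We use Gaussian concentration and the following results.

- **(G1)** If the uniform distribution on a convex body $P\subset\mathbb R^d$ is isotropic, then $\mathbb E\max_{u\in P}u\cdot G\le Cd\log^2d$ [17].
- **(G2)** If $X$ is isotropic and log-concave and $V\subset\mathbb R^d$ is finite, then $\mathbb E\max_{v\in V}v\cdot G\le C\log d\ \mathbb E\max_{v\in V}v\cdot X$. This is [18, Theorem 1.5 and Corollary 1.6], after translating $V$ to contain $0$.
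- **(G3)** A log-concave density on $\mathbb R^r$ with covariance $\Sigma$ is at most $C^r/\sqrt{\det\Sigma}$ everywhere [19].
- **(G4)** If the points of $V$ are at mutual distance at least $r$, then $\mathbb E\max_{v\in V}v\cdot G\ge c_0r\sqrt{\log|V|}$. This is Sudakov's inequality.

### A.2 Proof of Theorem 1

Let $K$ be a product of $p=\lfloor d/2\rfloor$ unit discs, with an extra factor $[0,1]$ if $d$ is odd. For an integer $R\ge2$, put
$$J=pR,\qquad B=4nJ,\qquad \beta=\frac1{32B\sqrt J},\qquad \sigma_j=\beta^{\lceil j/p\rceil}.$$
Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $\{1,\dots,B\}$. Set $\phi_j=\phi_{j-p}+\omega_j\sigma_j$, with $\phi_j=0$ for $j\le0$, and let $u_j=(\cos\phi_j,\sin\phi_j)$. Write $x^{(j)}$ for the component of $x$ in disc $j\bmod p$. Define
$$h_j(x)=64\sigma_j^{-2}\big(1-u_j\cdot x^{(j)}\big)\ge0,\qquad b_s(x)=1-\frac s{4J}-\sum_{j=1}^J\min\{1,(s-j+1)_+\}\,h_j(x).$$

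We have $b_0=1$, and $b_s(x)$ decreases in $s$ at rate at least $1/(4J)$. So it has a unique root $s(x)>0$. The function $-s(x)$ is linearly separable, with cut $b_{s(z)}$ at $z$. These cuts are nonconstant because all $\phi_j$ lie in $[0,1/16]$.

The function $s(x)$ is Lipschitz with constant $\Lambda=256J^2\beta^{-2R}$. Since $\operatorname{diam}K\le2\sqrt d$, the function $f(x)=-s(x)/(2\sqrt d\,\Lambda)$ is normalized.

*The optimum.* Let $x^*$ be the point whose component in each disc is the last $u_j$ of that disc. Its angle differs from $\phi_j$ by at most $2B\beta\sigma_j$. Hence $h_j(x^*)\le128B^2\beta^2=1/(8J)$, and $s(x^*)\ge3J$. Any point with $s(x)<J$ therefore has
$$f(x)-\min f>\frac{\beta^{2R}}{256J\sqrt d}\ge\beta^{4R}.$$

*One digit per round.* If $h_j(x)\le1$, then $|x^{(j)}-u_j|^2\le\sigma_j^2/32$. Given $\omega_1,\dots,\omega_{j-1}$, the $B$ possible vectors $u_j$ are more than $\sigma_j/2$ apart. So a fixed point satisfies $h_j(x)\le1$ for at most one value of $\omega_j$.

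Suppose $T<J$. Fix the algorithm's randomness and treat its output as a query in round $J$. Simulate the algorithm, answering round $j$ with the terms $h_{j+1},\dots,h_J$ deleted. The queries of round $j$ then depend only on $\omega_1,\dots,\omega_{j-1}$.

With probability at least $1-Jn/B=3/4$, every query in every round $j$ has $h_j(x)>1$, and hence $s(x)<j$. On this event the simulated answers are the true ones, and the output has $s(x)<J$.

Finally, take $R=\lfloor c_0\log(1/\epsilon)/\log(nd\log(1/\epsilon))\rfloor$. For small $c_0$ we have $\beta^{4R}\ge\epsilon$, and the assumption on $\epsilon$ gives $R\ge2$. Then $J-1\ge dR/6$. ∎

### A.3 Proof of Theorem 2

Take $K=\{y\ge0:\sum_iy_i\le1\}$. By the Gilbert–Varshamov argument, there is a set $\mathcal C\subset\{0,1\}^d$ of size $e^{\Omega(d)}$ whose elements have weight $p=\lfloor d/2\rfloor$ and mutual Hamming distance at least $d/4$.

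Fix $\gamma\in(0,1]$ and $J=\lfloor2\log(1/\delta)/(\gamma d)\rfloor$. Draw $\xi_1,\dots,\xi_J$ independently and uniformly from $\mathcal C$. With coordinatewise products, put
$$w_0=\mathbf 1,\qquad w_j=w_{j-1}(\mathbf 1+\gamma\xi_j),\qquad S_j=\{y\ge0:w_j\cdot y\le1\}.$$
Interpolate $w_s$ linearly, and set $w_s=(1+s-J)w_J$ for $s\ge J$. Then $f(y)=\exp(-\sup\{s:w_s\cdot y\le1\})$ is linearly separable. Each $S_j$ is a sublevel set, with relative volume $(1+\gamma)^{-pj}\ge\delta$.

Given $S_{j-1}$, there are $|\mathcal C|$ possibilities for $S_j$, all of the same volume $V$. We claim that, for suitable $\gamma$, one listed item meets the requirement for at most $|\mathcal C|^{1/2}$ of them. After a diagonal change of variables, we may assume $S_{j-1}=K$.

*(a)* Suppose a set of volume at most $4V$ contains the possibilities indexed by $A\subset\mathcal C$. Let $E$ have independent standard exponential coordinates, and let $u=E/\|E\|_1$. Then $u$ is uniform on the outer facet of $K$ and independent of $\|E\|_1$. By Jensen's inequality, the union of these possibilities has relative volume
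$$\mathbb E\max_{\xi\in A}(1+\gamma\,\xi\cdot u)^{-d}\ge\exp\Big(-\gamma\,\mathbb E\min_{\xi\in A}\xi\cdot E\Big)=e^{-\gamma p+\gamma\Gamma},$$
where $\Gamma=\mathbb E\max_{\xi\in A}\xi\cdot(\mathbf 1-E)$.

One possibility has relative volume at most $e^{-\gamma p+\gamma^2d/4}$, so $\gamma\Gamma\le\log4+\gamma^2d/4$. By (G2) and (G4), $\Gamma\ge c_0\sqrt{d\log|A|}/\log d$. Taking $\gamma=C(\log d)/d$ with $C$ large proves the claim.

*(b)* The intersection of the possibilities $\xi\ne\xi'$ lies in the simplex with weights $\mathbf 1+\gamma(\xi+\xi')/2$. Its volume is therefore at most
$$V\left(\frac{\sqrt{1+\gamma}}{1+\gamma/2}\right)^{d/4}\le\frac V{100}\qquad\text{for }\gamma=\frac C{\sqrt d}.$$
Let $\pi$ be the density of the absolutely continuous part of a listed distribution. If the distribution meets the requirement for $S$, then $\int_S\min(\pi,1/V)\ge1/4$. Meeting it for five possibilities would give total mass at least $5(1/4-4/100)>1$. This proves the claim.

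A fixed list of at most $|\mathcal C|^{1/4}$ items thus succeeds for at most $|\mathcal C|^{3J/4}$ sequences $(\xi_j)$. For fixed randomness, the algorithm has at most $2^Q$ possible outputs. Hence $2^Q|\mathcal C|^{-J/4}\ge1/2$, and $Q\ge c_0\log(1/\delta)/\gamma$. ∎

*Attaining (a).* Maintain a convex body $R$, initially $K$. Put $R$ in isotropic position, where its radius is at most $d+1$. Comparisons near its centroid $z$ give the sign of $\nabla a_z\cdot w$ for any $w$. So $O(d\log d)$ of them find the largest coordinate of $\nabla a_z$ and, by bisection, its ratio to each other coordinate within $d^{-3}$.

Intersect $R$ with the estimated halfspace, relaxed by $1/100$. By Grünbaum's inequality the volume falls by a constant factor. A set $S=\{f\le\alpha\}$ remains in $R$ while $f(z)>\alpha$. When $f(z)\le\alpha$ first occurs, the same inequality gives $\operatorname{vol}S\ge\operatorname{vol}(R)/e$.

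### A.4 Geometry of the barrier

The remaining sections prove Theorem 3. We enlarge $m$ to $C(d+\log(1/\delta))$, so that it also exceeds any required constant. Put $\ell=\log m$, $L=C\ell^2$ with $C$ sufficiently large, and $\kappa=m^{-10}$.

*Polynomial* means at most $m^{O(1)}$ with a numerical exponent, and $\tilde O$ hides powers of $\ell$. Each randomized step below fails with probability at most $m^{-5}$, given the past. There are $\tilde O(m)$ such steps, and we argue on the event that none fails. The algorithm halts if a step is undefined or exceeds its budget.

Let $(K-x)^\circ$ be the polar body of $K-x$. The universal barrier is
$$F(x)=\log\int\exp\Big(-\max_{y\in K}u\cdot(y-x)\Big)\,du=\log\big(d!\operatorname{vol}(K-x)^\circ\big).$$
Let $\nu_x$ be the log-concave distribution proportional to the integrand. Its mean is $\nabla F(x)$ and its covariance is $H_x=\nabla^2F(x)$. Write $\|v\|_x^2=v^\top H_xv$, with dual norm $\|\cdot\|_x^*$. Define
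$$D(y,c)=F(y)-F(c)-\nabla F(c)\cdot(y-c)=\mathrm{KL}(\nu_c\,\|\,\nu_y).$$
On a region with center $c$ and thickness $\tau$, we have $\nabla F(c)\cdot(y-c)\ge0$, and hence $D(y,c)\le\tau$.

Let $M(y)=(K-y)\cap(y-K)$, the Macbeath region translated to the origin. If $S$ is affine and nonnegative on $K$, then
$$|\nabla S\cdot v|\le\beta S(y)\qquad\text{for }v\in\beta M(y).\tag{2}$$
Since $F$ is a $d$-self-concordant barrier [15, 16],
$$\{v:\|v\|_x\le1\}\subset M(x),\qquad\|\nabla F(x)\|_x^*\le\sqrt d,\qquad D(y,c)\ge\|y-c\|_c-\log(1+\|y-c\|_c).\tag{3}$$
For $v\in M(y)/2$ we have $K-y-v\supset(K-y)/2$, so
$$F(y+v)\le F(y)+d.\tag{4}$$
It follows that $D(y+v,c)+D(y-v,c)\le2d+2D(y,c)$. Together with (3), this shows that whenever $D(y,c)\le2m$,
$$\|y-c\|_c\le Cm,\qquad\max_{v\in M(y)}\|v\|_c\le Cm,\qquad\|\cdot\|_c\le Cm\|\cdot\|_y.\tag{5}$$

In Lemmas A.1–A.5, $1\le t\le2m$, and we use coordinates with $H_c=I$. Thus $|\cdot|$ denotes both $\|\cdot\|_c$ and its dual.

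**Lemma A.1.** *Suppose $D(y,c)\le t$. Let $e_i$ be orthonormal eigenvectors of $H_y$, let $\lambda_i=\|e_i\|_y$, and let $\mathcal I=\{i:\lambda_i\ge C_1\}$ for a large constant $C_1$. Then $|\mathcal I|\le\sum_{i\in\mathcal I}\log\lambda_i\le2t$. Moreover, for $s\ge0$,*
$$\mathbb P\Big(\operatorname{dist}\big(G,\,C\log^2d\cdot M(y)\big)>3\sqrt t+s\Big)\le e^{-s^2/2}.$$

*Proof.* Project $\nu_c$ and $\nu_y$ onto the coordinates in $\mathcal I$. The first marginal has entropy at most $\frac12|\mathcal I|\log(2\pi e)$. By (G3), the second has density at most $\prod_{\mathcal I}(C/\lambda_i)$. Data processing gives
$$t\ge\sum_{\mathcal I}(\log\lambda_i-C)\ge\tfrac12\sum_{\mathcal I}\log\lambda_i.$$

Next let $X$ be uniform on $P=(K-y)^\circ$. Then $\nu_y$ is the law of $RX$ for an independent $R\sim\mathrm{Gamma}(d+1)$, so $H_y\succeq d^2\operatorname{Cov}X$. The gauge of $M(y)$ is at most $h_P(v)+h_P(-v)$, where $h_P$ is the support function. Apply (G1) to the isotropic image of $P$. It shows that the expected gauge of an $N(0,H_y^{-1})$ vector is at most $C\log^2d$.

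The component of $G$ outside $\mathcal I$ has covariance at most $C_1^2H_y^{-1}$, so its expected gauge is also $O(\log^2d)$. The component in $\mathcal I$ has expected squared length at most $2t$. By Markov's inequality, the distance in the statement has median at most $3\sqrt t$. It is a $1$-Lipschitz function of $G$, so concentration completes the proof. ∎

**Lemma A.2.** *Let $Y\ni c$ be a region on which $D(\cdot,c)\le t$. Then $Y-c$ has a finite $C\ell\sqrt t$-net $\mathcal N\subset Y-c$ with $\mathbb E\max_{v\in\mathcal N}|v\cdot G|\le C\ell t$.*

*Proof.* Let $X$ be a centered draw from $\nu_c$, which is isotropic. For $v\in Y-c$ we have $\log\mathbb Ee^{v\cdot X}=D(c+v,c)\le t$. Thus any $V\subset Y-c$ with $|V|\le\lceil e^t\rceil$ satisfies $\mathbb E\max_Vv\cdot X\le t+\log|V|\le3t$. By (G2), $\mathbb E\max_Vv\cdot G\le C\ell t$.

By (G4), for a large enough $C'$ no $C'\ell\sqrt t$-separated subset of $Y-c$ has $\lceil e^t\rceil$ points. Take $\mathcal N$ to be a maximal separated subset containing $0$. ∎

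### A.5 Measuring cuts with comparisons

A point $z$ has *anchor* $y$ if $z\in y+M(y)/4$. An affine function $a$ is *accessible at $c$* if both of the following hold.

- The algorithm holds a vector within polynomial $\|\cdot\|_c^*$-distance of $\nabla a$.
- For any $x$ with $\|x-c\|_c$ polynomial, it can compute $a(x)$ to inverse-polynomial accuracy with $O(\ell)$ comparisons.

Only finitely many exponents occur below, and we fix the accuracy to serve them all. Accessibility is preserved by linear combinations of two functions with polynomial coefficients. By (5), it passes from $c$ to any $y$ with $D(y,c)\le2m$.

**Lemma A.3.** *Let $z$ have anchor $y$, with $D(y,c)\le t$. After $O(t\ell)$ comparisons, a scaling of $a_z$ with $1\le\|\nabla a_z\|_y^*\le m^{12}$ is accessible at $c$. The numbers computed depend on $z$ only through the outcomes of comparisons.*

*Proof.* Comparing $z$ with a nearby point in direction $w$ gives a weak sign of $\nabla a_z\cdot w$. Draw $w_0$ uniformly from the unit sphere of $\|\cdot\|_y$. Except with probability $m^{-11}$, we have $|\nabla a_z\cdot w_0|\ge m^{-12}\|\nabla a_z\|_y^*$. Orient $w_0$ by one comparison, and scale $a_z$ so that $\nabla a_z\cdot w_0=1$.

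Bisection on the sign of $\nabla a_z\cdot(w-sw_0)$ now gives $\nabla a_z\cdot w$ with $O(\ell+\log(1+\|w\|_y))$ comparisons. Use this to compute and store $a_z(y)=\nabla a_z\cdot(y-z)$, starting from the bound $\|y-z\|_y\le Cm$. Also store $\nabla a_z\cdot e_i$ for $i\in\mathcal I$. By Lemma A.1 the cost is $O(t\ell)$.

To evaluate $a_z(x)$, split $x-y$ into its components in and outside $\mathcal I$. The stored values handle the first. The second has polynomial $\|\cdot\|_y$-norm and is measured directly. Finally, $|\nabla a_z\cdot e_i|\le C_1m^{12}$ outside $\mathcal I$, so the stored values give the required estimate of $\nabla a_z$. ∎

For the next two lemmas, let $a$ be accessible at $c$. Suppose we know $\hat u$ with $|\nabla a-\hat u|\le\rho$, where $1/\rho$ is polynomial.

A *sketch of size $k$*, for $L\le k\le m^2$, draws independent standard Gaussians $G_1,\dots,G_k$. It measures $r\cdot G_i$, where $r=\nabla a-\hat u$, obtaining values $\theta_i$ with error at most $\rho/m^2$. It returns $\tilde u=\hat u+\frac1k\sum_i\theta_iG_i$. This costs $O(k\ell)$ comparisons, and
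$$\tilde u=\nabla a+\frac\rho{\sqrt k}(\sigma G+\zeta),\qquad0\le\sigma\le2,\quad|\zeta|\le C\ell,\tag{6}$$
where $G$ is standard Gaussian given the past.

To verify (6) when $r\ne0$, let $\chi^2=\sum_i(r\cdot G_i)^2/|r|^2$. Then
$$\frac1k\sum_i(r\cdot G_i)G_i=\frac{\chi^2}k\,r+\frac{\chi|r|}k\,G^\perp,$$
with $G^\perp$ standard Gaussian on $r^\perp$. Complete $G^\perp$ to $G$ by an independent coordinate. That coordinate, the deviation $\chi^2/k-1=O(\sqrt{\ell/k})$, and the measurement errors are absorbed into $\zeta$. When $r=0$, take $\sigma=0$.

**Lemma A.4.** *Let $Y$ be as in Lemma A.2. With $\tilde O(t)$ comparisons we can find an affine $\bar a$ with $|\bar a-a|\le L\rho\sqrt t$ on $Y$.*

*Proof.* Measure $a(c)$ and take a sketch of size $\lceil Lt\rceil$. For $y\in Y$, let $v\in\mathcal N$ be nearest to $y-c$, and estimate $a(y)$ by $a(c)+\tilde u\cdot v+\hat u\cdot(y-c-v)$.

By (3), the points of $\mathcal N$ have length $O(t)$. Lemma A.2 and concentration then give $\max_{\mathcal N}|v\cdot(\sigma G+\zeta)|\le C\ell t$. So the estimate has error at most $C\ell\rho\sqrt t\le L\rho\sqrt t/2$ throughout $Y$. Return any affine function within this distance of the estimate. One exists, namely $a$. ∎

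**Lemma A.5.** *Let $q\ge t$, $L^3q\le k\le m^2$ and $P=\rho\sqrt k/L^2$. Let $\mathcal A$ be a set of at most $2^q$ points with $D(y,c)\le t$, independent of a sketch of size $k$. Simultaneously for all $y\in\mathcal A$, the sketch and $O(\ell)$ further comparisons for that $y$ produce one of the following:*

- *a **push**, meaning a vector $v\in M(y)/4$ with $P\le\nabla a\cdot v\le2P$;*
- *a vector $\hat u'$ with $|\nabla a-\hat u'|\le\rho/2$.*

*Proof.* Put $s=L\rho/\sqrt k$ and $b=\nabla a/s$. By (6), $\tilde u/s=b+\xi$ with $\xi=(\sigma G+\zeta)/L$. Let $N=M(y)/4$, with support function $h$. Let $v$ and $v^*$ be the Euclidean projections of $b+\xi$ and $b$ onto $N$, and set
$$w=b+\xi-v,\qquad w^*=b-v^*.$$
The algorithm can compute $v$ and $w$.

The vector $v^*$ does not depend on the sketch. Lemma A.1, the Gaussian tail bound and a union bound therefore give, for all $y\in\mathcal A$,
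$$\xi=\xi_1+\xi_2,\qquad\xi_1\in N/4,\qquad|\xi_2|\le\sqrt q,\qquad|v^*\cdot\xi|\le\sqrt q\,|v^*|.$$

Let $\Phi=h(w)+\frac12|b-w|^2$. By Moreau's decomposition, $w^*$ minimizes $h(\cdot)+\frac12|b-\cdot|^2$. Hence $h(w^*)\le\Phi$, $|v^*|\le\sqrt{2\Phi}$ and $|w^*-w|\le2\sqrt{2\Phi}$. Using $w\cdot v=h(w)$ and $b-w=v^*+(w^*-w)$, we get
$$\begin{aligned}b\cdot v&=h(w)+|b-w|^2+(b-w)\cdot\xi\\&\ge\Phi-\sqrt{2q\Phi}-\tfrac14\big(h(w)+h(w^*)\big)-2\sqrt{2q\Phi}\ \ge\ \tfrac14\Phi-18q.\end{aligned}$$
Therefore $|\nabla a-sw|^2\le8s\,\nabla a\cdot v+144s^2q$.

Measure $\nabla a\cdot v$ within $P/10$. If the result is at least $3P/2$, scale $v$ down to obtain a push. Otherwise $\nabla a\cdot v<2P$, and the last bound is at most $160\rho^2/L\le\rho^2/4$. In that case return $\hat u'=sw$. ∎

### A.6 Removing the lower half of a region

The next lemma implements step 4 of Algorithm 1.

**Lemma A.6.** *Let $Y$ be a region with center $c$ and thickness $\tau\le m$. Let $t=\tau+1$, and let $Y_1\subset Y$ be a region. Suppose that the cut $a$ at $z_1$ is accessible at $c$, and that*
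$$-a(y)\ge\kappa\max\{1/4,\ \nabla a\cdot v\}\qquad\text{for all }y\in Y_1,\ v\in M(y)/2.\tag{7}$$
*With $\tilde O(t)$ comparisons we can find a compact convex $Y_2\subset Y\setminus Y_1$ and a point $z_2$ with $f(z_2)\le f$ on $Y\setminus Y_2$. Either $z_2=z_1$, or $z_2$ has an anchor in $Y_1$.*

*Proof.* We make a sequence of attempts. Each starts with an estimate of $\nabla a$ whose error in $\|\cdot\|_c^*$ is at most $\rho$. It either finishes or halves $\rho$. Initially $\rho$ is polynomial.

An attempt first uses Lemma A.4 to find $\bar a$ with $|\bar a-a|\le\eta:=L\rho\sqrt t$ on $Y$. Let
$$W=\{y\in Y_1:\bar a(y)\ge-\eta\}.$$
If $W$ is empty, return $z_1$ and $Y_2=Y\cap\{\bar a\ge-\eta\}$. Otherwise $-2\eta\le a\le-\kappa/4$ on $W$. This forces $\eta\ge\kappa/8$, so there are $O(\ell)$ attempts.

Take one sketch of $a$ of size $k=\lceil L^{10}q\rceil$, where $t\le q=\tilde O(t)$ is fixed in Step 4. Call it the *main sketch*. Its pushes have size $P\ge L^2\eta$.

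**Step 1: cuts at pushed points.** Let $y\in W$, and let $z=y+v$ for a push $v$. Then $P/2\le a(z)\le2P$, so $f(z)<f(z_1)$. By (1), there is a largest $\mu_z>0$ such that $S_z=a-\mu_za_z$ is nonnegative on $K$. Put
$$g_z=-\mu_za_z=S_z-a.$$
Points with $g_z>0$ are worse than $z$, and $g_z\ge S_z\ge0$ on $W$. Since $S_z(z)=a(z)$, (2) gives
$$0.4P\le S_z(y)\le g_z(y)\le3P.\tag{8}$$

If $z'$ is another pushed point, then
$$f(z')\le f(z)\quad\Rightarrow\quad g_{z'}\ge g_z\ \text{ on }W.\tag{9}$$
Indeed, (1) gives $a\ge\mu_za_z\ge\mu'a_{z'}$ on $K$ for some $\mu'>0$. Maximality gives $\mu_{z'}\ge\mu'$, and $a_{z'}\le0$ on $W$.

**Step 2: estimating these cuts.** Let $Z\subset Y$ be a region containing the anchor $y$ of $z$, and let $t_Z$ be its thickness plus one. We claim that $\tilde O(t_Z)$ comparisons give an affine $\bar g$ such that
$$|\bar g-\lambda g_z|\le2/L\ \text{ on }Z,\qquad\text{for some }\lambda\in\Big[\frac1{6P},\frac3P\Big].\tag{10}$$
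The number $\lambda$ need not be known.

Lemma A.3 makes $a_z$ accessible at the center of $Z$, and $a$ is already accessible there. By (2), (3), (7) and (8), $\|\nabla g_z\|_y^*\le3P+4\eta/\kappa$. Comparing this with (8) gives $|a_z(y)|\ge\kappa/20$. We can thus rescale $a_z$ by a known polynomial factor to obtain an accessible function $g=\lambda g_z$ with $g(y)\in[1/2,1]$.

By (8), $\lambda$ lies in the stated range. Moreover $g+\lambda a=\lambda S_z$ is nonnegative on $K$ and at most $1$ at $y$. Hence
$$|\nabla(g+\lambda a)\cdot v|\le1/4\qquad\text{for }v\in M(y)/4.\tag{11}$$

We search for $\lambda$ by bisection in $[0,3/P]$. For a trial value $\lambda'$, apply Lemma A.5 repeatedly to $g+\lambda'a$ at the center of $Z$. Use $\mathcal A=\{y\}$ and fresh sketches of size $k_Z=\lceil L^8t_Z\rceil$. Stop when a push appears or when the error bound is at most $L^2/\sqrt{k_Z}$. This takes $O(\ell)$ applications, and any push has size at least $1$.

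If no push appears, Lemma A.4 estimates $g+\lambda'a$ within $1/L$ on $Z$. Subtracting $\lambda'\bar a$ adds error at most $3\eta/P\le1/L$. This gives (10).

If a push $v$ appears, (11) gives $(\lambda'-\lambda)\nabla a\cdot v\ge3/4$. Then $|\nabla a\cdot v|\ge P/4$, so measuring it reveals the sign of $\lambda'-\lambda$. Also $|\nabla a\cdot v|\le2\eta/\kappa\le P/\kappa$ by (7), so $|\lambda'-\lambda|\ge3\kappa/(4P)$. Bisection therefore reaches a trial without a push in $O(\ell)$ steps. This proves the claim.

**Step 3: covering $W$.** For regions $Z\subset W$ we define a procedure Cover$(Z)$. It returns a pushed point $z$, anchored in $Z$, such that $g_z$ is large throughout $Z$.

Suppose first that $Z$ has thickness at most $1/20$. Apply Lemma A.5 with the main sketch, taking $y$ to be the center of $Z$. If this halves $\rho$, end the attempt. Otherwise return the pushed point $z$. By (3), $Z\subset y+M(y)/2$. So (2) and (8) give $g_z\ge P/5$ on $Z$.

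For a thicker region, let $Z_1$ be the part where $F$ is at most the midpoint of its range on $Z$. Let $z=\text{Cover}(Z_1)$, obtain $\bar g$ on $Z$ from Step 2, and put
$$Z_2=\{y\in Z:\bar g(y)\le\min_{Z_1}\bar g-2/L\}.$$
This set is convex and disjoint from $Z_1$, so it has at most half the thickness of $Z$. On $Z\setminus Z_2$, (10) gives
$$g_z\ge\min_{Z_1}g_z-36P/L.$$
Return $z$ if $Z_2$ is empty, and otherwise the better of $z$ and Cover$(Z_2)$.

By (9), the lower bound loses at most $36P/L$ at each of the $O(\ell)$ levels of recursion. Unless the attempt ends early, $z_2=\text{Cover}(W)$ therefore satisfies
$$g_{z_2}\ge P/10\quad\text{on }W.\tag{12}$$

At depth $j$ there are at most $2^j$ calls, each costing $\tilde O(1+t2^{-j})$, and there are $O(t)$ calls in all. So Cover$(W)$ uses at most $Q_0=\tilde O(t)$ comparisons. The bound $Q_0$ does not depend on the size of the main sketch.

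**Step 4: reusing the main sketch.** The anchors in Step 3 are chosen adaptively, so we must exhibit the set $\mathcal A$ required by Lemma A.5. Fix the history before the main sketch and all the other randomness used by Cover.

By the last assertion of Lemma A.3, the functions $\bar g$ depend on the pushed points only through comparison outcomes. The same holds for the regions and anchors. Apart from locating the pushed points, the main sketch only determines whether the attempt ends early.

Thus every anchor lies in the set $\mathcal A\subset W$ obtained by following all strings of at most $Q_0$ outcomes. This set is independent of the main sketch and has $O(t2^{Q_0})$ elements. We take $q=Q_0+Ct$.

**Step 5: finishing.** Apply Step 2 to $z_2$ with $Z=Y$, and set
$$Y_2=\{y\in Y:\bar a(y)\ge-\eta,\ \bar g(y)\le2/L\}.$$
A point of $Y_1\cap Y_2$ would lie in $W$. There (10) and (12) give $\bar g\ge1/60-2/L>2/L$, so no such point exists. A point of $Y\setminus Y_2$ has $a<0$ or $g_{z_2}>0$, and in either case it is worse than $z_2$.

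Each attempt costs $\tilde O(t)$ comparisons, which proves the lemma. ∎

### A.7 Proof of Theorem 3

We complete the definition of Algorithm 1 and prove its guarantee by induction. Every call returns a point together with an anchor.

**The base case.** Step 1 applies when $\tau\le L^{-3}$. Let $a=a_c$, made accessible by Lemma A.3, and let $A=\|\nabla a\|_c^*$.

A draw $v\sim N(0,L^{-2}H_c^{-1})$ has $\nabla a\cdot v\ge A/L$ with probability above $0.15$. By the gauge estimate in the proof of Lemma A.1, it lies in $M(c)/4$ with probability at least $0.95$. Testing $O(\ell)$ draws therefore finds $z\in c+M(c)/4$ with $a(z)\ge A/(2L)$. Return $z$.

By (3), every $y\in Y$ has $\|y-c\|_c\le2L^{-3/2}$. Write $S=a-\mu a_z\ge0$ as in (1). By (2),
$$S(y)\ge\tfrac12S(c)\ge\tfrac25S(z)\ge\frac A{5L}>2L^{-3/2}A\ge a(y).$$
Hence $a_z(y)<0$, and $z$ is better than every point of $Y$.

**The enlargement.** In step 3, put
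$$U=\{u:F(u)\le F(c)+3m,\ \|u-c\|_c\le m^2\},\qquad Y_1^+=(1-\kappa)Y_1+\kappa U.$$
On $Y_1^+$, convexity gives $F\le F(c)+\tau/2+3\kappa m$. The tangent at $c$ and (3) give $F\ge F(c)-\kappa m^2\sqrt d$. So $Y_1^+$ has thickness at most $\tau/2+m^{-6}$, while $Y_2$ has thickness at most $\tau/2$. Starting from thickness $m$, the recursion has depth at most $\log_2(mL^3)+2$.

**Location of the anchors.** Consider a region reached within Search$(Y)$ after $j$ enlargements. We claim that its points satisfy
$$F(y)\le\max_YF+j/m,\qquad\nabla F(c)\cdot(y-c)\ge-j/m.\tag{13}$$

Suppose this holds for a region with center $c'$. Then $D(c',c)\le2m$. By (5), the set $U'$ used to enlarge its lower half lies within $\|\cdot\|_c$-distance $m^4$ of $c$. On $U'$ we therefore have $\nabla F(c)\cdot(u-c)\ge-m^5$ and $F\le\max_YF+4m$. Mixing with weight $\kappa$ changes each bound by at most $1/m$. This proves (13).

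Since $j=O(\ell)$, the anchor $y_0$ of $z_1$ has $D(y_0,c)\le\tau+1$. By (4) and (5), $U$ contains $y+M(y)/2$ both for $y=y_0$ and for every $y\in Y_1$.

**The recursive step.** Lemma A.3 makes the cut $a$ at $z_1$ accessible at $c$, with $\|\nabla a\|_{y_0}^*\ge1$. By induction, $a\le0$ on $Y_1^+$. Equivalently,
$$-a(y)\ge\kappa\big(a(u)-a(y)\big)\qquad\text{for }y\in Y_1,\ u\in U.$$
Taking $u=y+v$ with $v\in M(y)/2$ gives $-a(y)\ge\kappa\nabla a\cdot v$, and in particular $a(y)\le0$. Taking $u=z_1+w/4$, where $\|w\|_{y_0}=1$ and $\nabla a\cdot w\ge1$, then gives $-a(y)\ge\kappa/4$.

This is (7), so Lemma A.6 performs step 4. The point returned in step 5 is at least as good as every point of $Y\setminus Y_2$ and, by induction, of $Y_2$.

**Cost.** Start from $Y_0=\{F\le\min F+m\}$. At depth $j$ there are at most $2^j$ calls, each costing $\tilde O(1+m2^{-j})$. Summing over depths gives $\tilde O(m)$ comparisons. The total failure probability is below $1/m$.

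**Accuracy.** Let $z$ be the output, and suppose it is not $\delta$-optimal. Then $K'=K\cap\{a_z\ge0\}$ has volume greater than $\delta\operatorname{vol}K$. Let $V_d$ be the volume of the unit ball.

The Blaschke–Santaló inequality gives an interior point $y$ of $K'$ with
$$\operatorname{vol}(K-y)^\circ\le\operatorname{vol}(K'-y)^\circ\le V_d^2/\operatorname{vol}K'.$$
The Bourgain–Milman inequality gives $\operatorname{vol}(K-x)^\circ\ge c_0^dV_d^2/\operatorname{vol}K$ for every interior point $x$ of $K$. Hence
$$F(y)\le\min F+\log(1/\delta)+Cd\le\min F+m.$$
So $y\in Y_0$, and $f(z)\le f(y)$. But $y$ is interior to $K'$, so $a_z(y)>0$ and $f(y)<f(z)$. This contradiction proves the theorem. ∎
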